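# Typical Gaussian-Initialized CZ Circuits Have a Classical Loss until Their Depth Reaches Their Connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Liu, Hsieh and Tao proved that Gaussian angles of variance $O(1/L)$ give large gradients in $L$-layer circuits of rotations and CZ gates, wherever the CZ gates are placed. We ask what these gradients lead to for a typical placement. On $N$ fully connected qubits, we show that for $L\le N/\mathrm{polylog}\,N$ the guaranteed gradient is that of independent classical bits. The same classical model gives the energy density of every local Hamiltonian at all points of a large ball that contains the initialization. For $L=o(N/\log N)$, no choice of angles improves on the energy density of product states. These thresholds are sharp up to logarithmic factors: with random rotation axes, $O(N)$ layers suffice to prepare every stabilizer state. The classical description extends to finite-range hardware, with the connectivity in place of $N$.

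## 1 Introduction

Randomly initialized variational quantum circuits often have exponentially small gradients, a phenomenon called the barren plateau [2]. Zhang, Liu, Hsieh and Tao [1] proposed a remedy for circuits that alternate single-qubit rotations with CZ layers. For a Pauli observable on $S$ qubits, they draw the angles from $\mathcal N(0,\gamma^2)$ with $\gamma^2=1/(4S(L+2))$. With the input $|0\rangle^{\otimes N}$, their Theorem 4.1 reads

$$\mathbb E_\theta\|\nabla f\|^2\ge \frac{L}{S^S(L+2)^{S+1}}.\tag{1}$$

Each CZ layer in this theorem may be an arbitrary graph, and the bound does not depend on the graphs. It therefore covers about $2^{LN^2/2}$ circuits, almost none of which resemble the nearest-neighbour circuits used in experiments. This raises a question. *For a typical circuit covered by (1), where does the gradient point, and what can be reached by following it?*

The answer depends on how the depth $L$ compares with the connectivity $d$ of the hardware, where $d=N$ if all pairs may interact. Our contributions are as follows.

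- For $L\log N\ll d$, the initial gradient is that of an explicit product of cosines (Theorem 4.1). In the first $L$ layers it essentially rescales the angles, as weight decay does.
- For $L\le d/\mathrm{polylog}\,N$, the outcome probabilities of every product measurement are at most $e^{o(N)}$ times those of an explicit product state. This holds simultaneously for all $\theta$ with $\|\theta\|^2=O(N)$ (Theorem 4.2), and it determines all local energy densities there (Corollary 4.3).
- For $L\log N\ll d$, the global minimum of the loss is the best product-state energy, up to $o(N)$ (Theorem 4.4).
- The last two statements fail at depth $O(d)$ on fully connected hardware (Section 4.2 and Theorem 4.5).

### 1.1 Related work

The guarantee (1) has been extended to other distributions, circuits and initial points [3, 4, 5]. These extensions bound the size of the gradient from below. A product of cosines is already the term retained in the proofs of [1, 6]. We show that for typical circuits the sum of all remaining terms is negligible.

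Cerezo et al. [7] argue that small-angle initializations, including that of [1], are classically simulable at typical parameters. For $m$ parameters, the surrogates of Lerch et al. [8] cover angles of size $O(m^{-1/2})$ on average and $O(1/m)$ in the worst case. Both regions have $\|\theta\|^2=O(1)$, whereas the initialization of [1] has $\|\theta\|^2=\Theta(N)$. Angrisani et al. [9] treat locally scrambling circuits on average. They leave open whether training can move from an easy region to a hard one. Our results have a different order of quantifiers: the circuit is drawn once, and the angles may then depend on it arbitrarily. Hirviniemi et al. [6] propose the circuit of [1] with random CZ graphs as a candidate for classical hardness. Their graphs are sparse, with degree comparable to the depth, and are not covered here.

The closest mathematical precedent is due to Ghosh, Hangleiter and Helsen [10]. They show by a moment method that a random graph state has squared overlap at most $2^{-N+o(N)}$ with every product state. This corresponds to one layer in Theorem 4.2. Self-orthogonal codes are known to govern stabilizer moments [11], and dephasing by random diagonal interactions is familiar from spin gases [12]. Our main technical step is a bound over many layers with only a square-root loss in the depth (Lemma A.2). We combine it with a version of Maurey's random sparsification [13].

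## 2 Notations

We write $[N]=\{1,\dots,N\}$ and $\Lambda=\ln N$, and we assume $N\ge4$. Unless specified otherwise, $\|\cdot\|$ is the Euclidean or operator norm. The letters $C,c$ denote positive absolute constants that may change between occurrences. For $a\subseteq[N]$, let $Z^a=\prod_{n\in a}Z_n$.

An *$S$-local Hamiltonian* is a real combination $H=\sum_P\alpha_PP$ of Pauli strings of weight $1\le|P|\le S$. We normalize it so that, for each qubit, the $|\alpha_P|$ of the terms acting on that qubit sum to at most $1$. Thus $\|H\|\le N$. No geometry is imposed on $H$. Its least energy over product states is $E_{\rm prod}(H)$.

## 3 Framework of typical CZ circuits

**The circuit.** We use the ansatz of [1] with input $\psi_0=|0\rangle^{\otimes N}$. For $\ell\in[L]$, let

$$\psi_\ell=C_\ell R_\ell\psi_{\ell-1},\qquad R_\ell=\bigotimes_n R_{\ell,n},\qquad R_{\ell,n}=e^{-i\theta_{\ell,n}G_{\ell,n}}.$$

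Each $G_{\ell,n}$ is a fixed Hermitian unitary that anticommutes with $Z$. The layer $C_\ell$ applies CZ along the edges of a graph $A_\ell$:

$$C_\ell|y\rangle=(-1)^{q_\ell(y)}|y\rangle,\qquad q_\ell(y)=\sum_{\{i,j\}\in A_\ell}y_iy_j .$$

The output is $\psi_\theta=W\psi_L$, where $W=\bigotimes_n e^{-i\theta_{L+2,n}Y}e^{-i\theta_{L+1,n}X}$. The loss for an observable $O$ is $f(\theta)=\langle\psi_\theta|O|\psi_\theta\rangle$.

**Typical patterns.** We call $(A_1,\dots,A_L)$ the *pattern*. Let $\Gamma$ be the graph of pairs on which the hardware allows a CZ gate. Suppose that its vertices can be partitioned into $b$ cliques, and call $d=N/b$ the *connectivity*. The setting of [1] is the complete graph, with $d=N$. A chain with gates of range $R<N$ has $d=\Theta(R)$.

A *random pattern* consists of independent uniformly random subgraphs of $\Gamma$. Probabilities over the pattern are thus fractions of all allowed circuits.

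**The classical model.** Replace each qubit by a bit that flips in layer $\ell$ with probability $\sin^2\theta_{\ell,n}$, and apply $W$ at the end. This gives

$$\bar\rho_\theta=W\Big[\bigotimes_n\frac{I+m_nZ}{2}\Big]W^\dagger,\qquad m_n=\prod_{\ell=1}^L\cos2\theta_{\ell,n},\qquad \bar f(\theta)=\mathrm{Tr}[O\bar\rho_\theta].\tag{2}$$

The product state $\bar\rho_\theta$ does not depend on the pattern. It is computed with $O(NL)$ operations.

## 4 Theoretical results about typical CZ circuits

We first consider the initial point, then all points at once, and finally the optimum. The theorems are proved in the Appendix.

### 4.1 The gradient at the initial point

The first result holds for every pattern that satisfies a degree condition.

**Theorem 4.1.** *Let $O$ be a Pauli string with support $Q$ of size $S\ge1$. Suppose that, in every layer and for every nonempty $v\subseteq Q$, at least $D$ qubits outside $Q$ have an odd number of neighbours in $v$. Let the angles be independent with law $\mathcal N(0,\frac1{4S(L+2)})$. Then*

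$$\max\big\{\mathbb E_\theta|f-\bar f|^2,\ \mathbb E_\theta\|\nabla f-\nabla\bar f\|^2\big\}\le 12\,S\,4^SN(L+2)^4\exp\Big(-\frac{D}{8S(L+2)}\Big).$$

For $S=1$, the condition says that the measured qubit has degree at least $D$. If each qubit of $Q$ has at least $\Delta$ neighbours in $\Gamma$ outside $Q$, then Hoeffding's inequality gives the condition with $D=\Delta/4$ for all but a fraction $2^SLe^{-\Delta/8}$ of patterns. For fixed $S$, the error is therefore negligible compared with (1) once $\Delta$ is a large multiple of $L\ln N$.

For $\ell\le L$ and $n\in Q$, Eq. (2) gives

$$\frac{\partial\bar f}{\partial\theta_{\ell,n}}=-2\bar f\tan2\theta_{\ell,n}\approx-4\bar f\,\theta_{\ell,n}.$$

These are the coordinates used in [1] to prove (1). To first order, a gradient step multiplies all of them by one common factor. The step carries essentially no information about the entangling gates.

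### 4.2 The landscape at all parameters

Trained angles depend on the pattern, so an average over $\theta$ cannot describe them. Our main theorem is uniform in $\theta$. Define

$$\tau(\theta)=1+\frac{\|\theta\|^2}N,\qquad \epsilon(\theta)=\min\Big\{\Big(\frac{\tau(\theta)^2L\Lambda^5}{d}\Big)^{1/3},\ \Big(\frac{L^2\Lambda^3}{d}\Big)^{1/2}\Big\}.$$

**Theorem 4.2.** *Let $L\Lambda^2\le d$. With probability at least $1-1/N$ over the pattern, every $\theta$ and every product unit vector $\phi$ satisfy*

$$|\langle\phi|\psi_\theta\rangle|^2\le e^{C\epsilon(\theta)N}\,\langle\phi|\bar\rho_\theta|\phi\rangle.\tag{3}$$

**Corollary 4.3.** *On the same event, every $\theta$ and every $S$-local Hamiltonian $O=H$ satisfy*

$$|f(\theta)-\bar f(\theta)|\le C\,3^SN\sqrt{\epsilon(\theta)}.$$

Fix $S$. If $L\Lambda^5=o(d)$, then (2) gives the energy density throughout any ball $\|\theta\|^2=O(N)$. If $L^2\Lambda^3=o(d)$, it does so on the entire landscape.

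These balls contain long stretches of training. The Gaussian initialization has $\|\theta(0)\|^2\le N$ with high probability. Along gradient flow,

$$\|\theta(t)-\theta(0)\|^2\le t\int_0^t\|\nabla f\|^2=t\,[f(\theta(0))-f(\theta(t))]\le2tN,$$

so $\tau\le3+4t$. For example, when $d=N$ and $L\le N^{1-\delta}$, the error is $o(N)$ up to time $N^{\delta/3}$.

The depth condition on these balls is sharp up to logarithms. Take all $G_{\ell,n}=Y$, colour $\Gamma$ properly with $k$ colours, and let $L\ge k+1$. Give the qubits of colour $j$ the angle $\pi/4$ in layer $j$ and $-\pi/4$ in layer $j+1$, and set all other angles to zero. Whenever a CZ layer acts, the qubits not in $|0\rangle$ form an independent set. Hence $\psi_\theta=|0\rangle^{\otimes N}$ for every pattern, while all $m_n=0$. For $H=\sum_nZ_n$ we get $f-\bar f=N$ at a point with $\tau<3$. The complete graph and the finite-range chain both allow $k=O(d)$.

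### 4.3 The optimal energy

The optimum can be determined without any restriction on $\|\theta\|$.

**Theorem 4.4.** *Let $L\Lambda\le d$. With probability at least $1-1/N$ over the pattern, every $S$-local Hamiltonian $O=H$ satisfies*

$$E_{\rm prod}(H)-C\,3^SN\Big(\frac{L\Lambda}d\Big)^{1/4}\le\min_\theta f(\theta)\le E_{\rm prod}(H).$$

A logarithmic factor more depth removes this obstruction.

**Theorem 4.5.** *Let $\Gamma$ be complete, and let the $G_{\ell,n}$ be independent and uniform in $\{X,Y\}$. There is a constant $C$ such that, for $L\ge CN$, the following holds with probability $1-o(1)$ over the axes and the pattern. Every $N$-qubit stabilizer state equals $\psi_\theta$, up to a phase, for some $\theta$.*

## 5 Example: the Heisenberg model

Consider the benchmark of [1],

$$H=\sum_{n=1}^{N-1}(X_nX_{n+1}+Y_nY_{n+1}+Z_nZ_{n+1}),$$

with $N$ even, complete $\Gamma$ and random axes. Then $H/6$ is $2$-local in our normalization, and $E_{\rm prod}(H)=-(N-1)$. A product of singlets is a stabilizer state with energy $-3N/2$. Hence, with high probability,

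$$\min_\theta \frac fN=-1+o(1)\ \text{ if } L=o(N/\log N),\qquad \min_\theta \frac fN\le-\frac32\ \text{ if }L\ge CN.$$

In the first regime, the circuit may contain nearly $N^3$ CZ gates, and (1) holds for every term of $H$. Nevertheless, every optimizer misses the ground energy by at least $N/2-o(N)$.

## 6 Conclusions

For almost all CZ patterns, Gaussian initialization leads into a classical landscape until the depth approaches the connectivity. In this regime, large gradients do not signal any ability to improve on product states.

Our uniform results concern energy densities and bounds on probabilities, and they give no sampling algorithm. They are vacuous at bounded connectivity, including the nearest-neighbour experiments of [1]. We do not claim that the error exponents are optimal. It remains open whether (2) holds on the entire landscape for $\sqrt d\ll L\ll d$.

---

# Appendix

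Section A contains three technical lemmas. Sections B–E prove the four theorems in order.

## A Technical Lemmas

Strings in $\{0,1\}^J$, for $J\subseteq[N]$, are padded with zeros when $q_\ell$ is applied to them.

**Lemma A.1.** *Let $q$ be the quadratic form of a uniformly random subgraph of $\Gamma$. For every $g:\{0,1\}^J\to\mathbb C$ and $t>0$, with probability at least $1-e^{-t}$,*

$$\Big|\sum_z(-1)^{q(z)}g(z)\Big|\le\exp\big(2\sqrt{bt}+2b\Lambda\big)\|g\|.$$

*Proof.* Call the sum $\Sigma$. For an integer $r\ge1$, write $\|\Sigma\|_{2r}=(\mathbb E|\Sigma|^{2r})^{1/2r}$.

First replace $q$ by a uniformly random polynomial $\sum_{i\le j}a_{ij}z_iz_j$ over $\mathbb F_2$, which includes linear terms. Expand $\mathbb E|\Sigma|^{2r}$ over matrices with rows $z^1,\dots,z^{2r}$. A matrix contributes only if its columns span a self-orthogonal subspace $K\subseteq\mathbb F_2^{2r}$. Such subspaces have dimension at most $r$, so there are at most $2^{2r^2}$ of them.

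Fix $K$, and choose a set $F$ of coordinates onto which $K$ projects bijectively. The projection onto the complement of $F$ is injective. Indeed, a nonzero $w\in K$ supported in $F$, with $w_j=1$, would have inner product $1$ with the element of $K$ that restricts to the $j$-th unit vector on $F$.

Hence $K$ projects bijectively onto two disjoint sets of $\dim K$ coordinates. Extend them to a partition of $[2r]$ into two halves. A matrix with columns in $K$ is determined by its rows in either half. By Cauchy–Schwarz, the sum of $\prod_k|g(z^k)|$ over these matrices is at most $\|g\|^{2r}$. Thus $\|\Sigma\|_{2r}\le2^r\|g\|$.

Next let $q$ come from a random subgraph of one clique. Split $\Sigma$ into at most $N+1$ parts according to the first nonzero coordinate $i$ of $z$, treating $z=0$ separately. On each part, the edges at $i$ supply uniformly random linear terms in the later variables. The previous bound, the triangle inequality and Cauchy–Schwarz give

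$$\|\Sigma\|_{2r}\le\kappa\|g\|,\qquad\kappa=2^r\sqrt{N+1}.$$

In general, condition on the edges between different cliques and absorb their signs into $g$. Write $\Sigma=\sum_{z'}(-1)^{q(z')}\Sigma_{z'}$, where $z'$ collects the variables in the first clique. The one-clique bound and Minkowski's inequality give

$$\|\Sigma\|_{2r}\le\kappa\Big\|\Big(\sum_{z'}|\Sigma_{z'}|^2\Big)^{1/2}\Big\|_{2r}\le\kappa\Big(\sum_{z'}\|\Sigma_{z'}\|_{2r}^2\Big)^{1/2}.$$

By induction, $\|\Sigma\|_{2r}\le\kappa^b\|g\|$. Markov's inequality gives $|\Sigma|\le e^{t/2r}\kappa^b\|g\|$ with probability at least $1-e^{-t}$. Take $r=\lceil\sqrt{t/b}\,\rceil$. ∎

The next lemma needs some definitions. Starting from $[0,L+1]$, repeatedly split each interval $[l,r]$ of length $T=r-l\ge2$ at $\lfloor(l+r)/2\rfloor$. Each $m\in[L]$ is the splitting point of exactly one interval $[m^-,m^+]$ of the resulting tree.

A *table* is a function $c:\{0,1\}^3\to\mathbb C$, with the norm

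$$\|c\|=\max_{a,a'}\Big(\sum_z|c(a,z,a')|^2\Big)^{1/2}.$$

It is *closed* if $c(0,1,0)=c(1,0,1)=0$, and *open* otherwise.

A *system* on a tree interval $[l,r]$ and a set $J\subseteq[N]$ consists of boundary strings $y_l,y_r\in\{0,1\}^J$ and tables $c_{m,n}$ for $l<m<r$, $n\in J$. Its *amplitude* is

$$\mathcal A=\sum_{y_{l+1},\dots,y_{r-1}\in\{0,1\}^J}\ \prod_{l<m<r}\Big[(-1)^{q_m(y_m)}\prod_{n\in J}c_{m,n}(y_{m^-,n},y_{m,n},y_{m^+,n})\Big].$$

Its *size* $\nu$ is the Hamming distance between $y_l$ and $y_r$ plus twice the number of open tables.

**Lemma A.2.** *Let $L\le N$. With probability at least $1-1/N$ over the pattern, every system of size $\nu$ on a tree interval of length $T$ satisfies*

$$|\mathcal A|\le\exp\Big(17\lceil\log_2T\rceil\sqrt{bT\nu\Lambda}+3(T-1)b\Lambda\Big)\prod_{m,n}\|c_{m,n}\|.$$

*Proof.* The amplitude is linear in each table, so it suffices to prove the bound without the final product for tables of norm at most $1$.

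*The good event.* Fix an interval with $T\ge2$ and a nonempty $J$, and put $k=|J|(T-1)\le N^2$. Choose a $\frac1{2k}$-net in the unit ball of all tables and another in the unit ball of closed tables. Each can be taken to have at most $(1+4k)^{16}\le N^{64}$ points. A *net system* takes every table from one of these nets. There are at most $4^{|J|}(2N^{64})^k\le N^{66k}$ net systems.

Let $m$ be the splitting point of the interval. Let $\mathcal A_1(z)$ and $\mathcal A_2(z)$ be the amplitudes of the two halves when $y_m=z$. Then

$$\mathcal A=\sum_z(-1)^{q_m(z)}g(z),\qquad g(z)=\mathcal A_1(z)\mathcal A_2(z)\prod_{n\in J}c_{m,n}(y_{l,n},z_n,y_{r,n}).\tag{4}$$

The function $g$ does not depend on $q_m$. Lemma A.1 with $t=70|J|T\Lambda$ shows that all these net systems satisfy

$$|\mathcal A|\le\exp\big(17\sqrt{bT|J|\Lambda}+2b\Lambda\big)\|g\|,\tag{5}$$

except with probability at most $N^{-8|J|}$. The sum of these probabilities over all $J$ and all $L$ intervals is below $1/N$. Fix a pattern for which (5) always holds.

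We now use induction on $T$. For $T=1$ we have $\mathcal A=1$.

*Removing idle qubits.* Suppose that $n\in J$ has equal boundary bits and only closed tables. Descending the tree shows that $y_{m,n}$ is constant in $m$ in every nonzero term. The tables of $n$ then contribute a constant of modulus at most $1$. Its edges contribute either nothing or signs $(-1)^{y_{m,j}}$, which we absorb into the tables $c_{m,j}$. This changes neither their norms nor whether they are open.

We may thus delete $n$ without changing $\nu$ or decreasing $|\mathcal A|$. After all such deletions, $|J|\le\nu$. If $J$ is empty, there is nothing left to prove.

*Passing to the net.* Fix $J$, the boundary strings and the set $\mathcal O$ of positions of open tables. Let $\alpha$ be the maximum of $|\mathcal A|$ over tables of norm at most $1$ that are closed outside $\mathcal O$. Replace the $k$ tables of a maximizer one at a time by nearest net points, using the closed net outside $\mathcal O$. By multilinearity, each replacement changes $\mathcal A$ by at most $\alpha/(2k)$. So some net system of size at most $\nu$ has $|\mathcal A|\ge\alpha/2$.

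*The inductive step.* For this net system, consider a string $z$ for which the product of tables in (4) is nonzero. Inserting $z_n$ between $y_{l,n}$ and $y_{r,n}$ increases the total Hamming distance only if $y_{l,n}=y_{r,n}\ne z_n$. In that case the increase is $2$, and $c_{m,n}$ is open. Hence the sizes of the two halves satisfy $\nu_1+\nu_2\le\nu$.

Their lengths satisfy $T_1+T_2=T$, so Cauchy–Schwarz gives $\sqrt{T_1\nu_1}+\sqrt{T_2\nu_2}\le\sqrt{T\nu}$. Also $\lceil\log_2T_i\rceil\le\lceil\log_2T\rceil-1$. As a function of $z$, the product of tables in (4) has Euclidean norm at most $1$. The induction hypothesis therefore yields

$$\|g\|\le\exp\Big(17(\lceil\log_2T\rceil-1)\sqrt{bT\nu\Lambda}+3(T-2)b\Lambda\Big).$$

Combining this with (5), $|J|\le\nu$ and $\ln2\le b\Lambda$ gives the required bound on $\alpha$. ∎

Let $\Phi$ be the set of the $6^N$ products of single-qubit Pauli eigenstates. The last lemma is a standard change of measure, applied to the classical shadow estimator [14].

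**Lemma A.3.** *Let $H$ be $S$-local, and let $\sigma$ be a mixture of (possibly mixed) product states, each of energy at least $E$. If a state $\rho$ satisfies $\langle\phi|\rho|\phi\rangle\le e^B\langle\phi|\sigma|\phi\rangle$ for all $\phi\in\Phi$, then*

$$\mathrm{Tr}[H\rho]\ge E-3^S\sqrt{2BN}.$$

*Proof.* The numbers $p_\rho(\phi)=3^{-N}\langle\phi|\rho|\phi\rangle$ form a probability distribution on $\Phi$. Under it, the function $F(\phi)=\sum_P\alpha_P3^{|P|}\langle\phi|P|\phi\rangle$ has mean $\mathrm{Tr}[H\rho]$. Changing one factor of $\phi$ changes $F$ by at most $2\cdot3^S$.

For a product state, the factors of $\phi$ are independent. The bounded differences inequality [15] then gives $\mathbb Ee^{-\lambda(F-\mathbb EF)}\le e^{\lambda^29^SN/2}$. By Jensen's inequality, for $\lambda>0$,

$$e^{-\lambda\mathrm{Tr}[H\rho]}\le\mathbb E_{p_\rho}e^{-\lambda F}\le e^B\,\mathbb E_{p_\sigma}e^{-\lambda F}\le e^{B-\lambda E+\lambda^29^SN/2}.$$

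Optimizing over $\lambda$ finishes the proof. ∎

## B Proof of Theorem 4.1

Put $\gamma^2=1/(4S(L+2))\le1/12$. Define operators on $Q$ by

$$O_L=W^\dagger OW,\qquad O_{\ell-1}=R_\ell^\dagger\,\mathrm{diag}(O_\ell)\,R_\ell,$$

where $\mathrm{diag}$ keeps the diagonal in the computational basis. Then $\|O_\ell\|\le1$ and $\langle\psi_0|O_0|\psi_0\rangle=\bar f$. Let $O_{\ell,v}$ be the part of $O_\ell$ that flips exactly the bits in $v$. It also has norm at most $1$. Since $C_\ell$ commutes with diagonal operators, telescoping gives

$$f-\bar f=\sum_{\ell=1}^L\ \sum_{\emptyset\ne v\subseteq Q}\langle\psi_\ell|O_{\ell,v}|\psi_\ell\rangle.\tag{6}$$

Fix $\ell$ and $v$. Let $a$ be the set of qubits outside $Q$ with an odd number of $A_\ell$-neighbours in $v$, so $|a|\ge D$. Then

$$R_\ell^\dagger C_\ell O_{\ell,v}C_\ell R_\ell=O'\otimes\bigotimes_{j\in a}\big(\cos2\theta_{\ell,j}\,Z_j+\sin2\theta_{\ell,j}\,iG_{\ell,j}Z_j\big).$$

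Here $O'$ acts on $Q$, has norm at most $1$, and depends only on angles on $Q$.

Expand this product over the set $s\subseteq a$ of sine factors. Cross terms vanish in the second moment because the angles are symmetric. With $\omega=\mathbb E\sin^22\theta=(1-e^{-8\gamma^2})/2\ge8\gamma^2/3$, we obtain

$$\mathbb E|\langle\psi_\ell|O_{\ell,v}|\psi_\ell\rangle|^2=\sum_{s\subseteq a}\omega^{|s|}(1-\omega)^{|a|-|s|}\,\mathbb E|\zeta_s|^2.\tag{7}$$

Each $\zeta_s$ is the expectation in $\psi_{\ell-1}$ of a contraction that flips every bit in $s$.

Let $p$ be the distribution of the bits in $s$ in the state $\psi_{\ell-1}$, and let $\bar x$ be the bitwise complement of $x$. Then

$$|\zeta_s|^2\le|\zeta_s|\le\sum_x\sqrt{p(x)p(\bar x)}.$$

Averaging one layer at a time gives $\mathbb E\langle\psi_{\ell-1}|Z^t|\psi_{\ell-1}\rangle=\kappa^{|t|}$ for every set $t$, where $\kappa=e^{-2\gamma^2(\ell-1)}$. Thus $\mathbb Ep$ is a product distribution with bit probabilities $(1\pm\kappa)/2$. Since $\kappa^2\ge1/e$, Cauchy–Schwarz yields

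$$\mathbb E|\zeta_s|^2\le\sum_x\sqrt{\mathbb Ep(x)\,\mathbb Ep(\bar x)}=(1-\kappa^2)^{|s|/2}\le(4/5)^{|s|}.$$

So (7) is at most $(1-\omega/5)^D\le e^{-\gamma^2D/2}$, and (6) gives

$$\mathbb E|f-\bar f|^2\le4^SL^2e^{-\gamma^2D/2}.\tag{8}$$

In any single angle, $f-\bar f$ has the form $g=g_0+g_1\cos2\theta+g_2\sin2\theta$. Averaging over that angle,

$$\mathbb E(g')^2=4\omega g_1^2+4(1-\omega)g_2^2,\qquad \mathrm{Var}\,g=\tfrac12(1-e^{-4\gamma^2})^2g_1^2+\omega g_2^2.$$

Comparing coefficients gives $\mathbb E(g')^2\le4\coth(2\gamma^2)\,\mathrm{Var}\,g\le3\gamma^{-2}\,\mathbb Eg^2$. Sum over the $N(L+2)$ angles and apply (8). ∎

## C Proof of Theorem 4.2 and Corollary 4.3

Fix a pattern for which Lemma A.2 holds. We write the ratio in (3) as the squared amplitude of a system, and then express that amplitude as an average over systems of small size.

*The system.* Write $\langle\phi|W=\langle0|^{\otimes N}R_{L+1}$ for a product unitary $R_{L+1}$. With $y_0=y_{L+1}=0$,

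$$\langle\phi|\psi_\theta\rangle=\sum_{y_1,\dots,y_L}\ \prod_{\ell=1}^L(-1)^{q_\ell(y_\ell)}\prod_{n=1}^N\prod_{\ell=1}^{L+1}\langle y_{\ell,n}|R_{\ell,n}|y_{\ell-1,n}\rangle.$$

Put $s_{\ell,n}=|\langle1|R_{\ell,n}|0\rangle|^2$. Since $s_{\ell,n}\le\theta_{\ell,n}^2$ for $\ell\le L$, we have $\sum_{\ell,n}s_{\ell,n}\le\tau N$. By continuity, we may assume that all $s_{\ell,n}$ lie in $(0,1)$.

Let $P^n_{[l,r]}(a,a')$ be the transition probability from time $l$ to time $r$ for a bit that flips with probability $s_{\ell,n}$ at step $\ell$. Then $\langle\phi|\bar\rho_\theta|\phi\rangle=\prod_nP^n_{[0,L+1]}(0,0)$.

Set $u^n_{[\ell-1,\ell]}(a,a')=\langle a'|R_{\ell,n}|a\rangle$, and set $u^n_I(a,a')=\sqrt{P^n_I(a,a')}$ for longer intervals $I$. Define

$$c_{m,n}(a,z,a')=\frac{u^n_{[m^-,m]}(a,z)\;u^n_{[m,m^+]}(z,a')}{u^n_{[m^-,m^+]}(a,a')}.$$

These tables have norm $1$ by the Chapman–Kolmogorov equation. Their product over $m$ telescopes along the tree. The resulting system on $[0,L+1]$ and $[N]$, with zero boundary strings, therefore satisfies

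$$|\langle\phi|\psi_\theta\rangle|^2=|\mathcal A|^2\,\langle\phi|\bar\rho_\theta|\phi\rangle.\tag{9}$$

Let $h=\lceil\log_2(L+1)\rceil\le3\Lambda$. Since $\nu\le2NL$ and $b=N/d$, Lemma A.2 gives $\ln|\mathcal A|\le CN(L^2\Lambda^3/d)^{1/2}$. This proves the bound with the second term in $\epsilon(\theta)$.

*Most tables are nearly closed.* Let

$$\beta_{m,n}=|c_{m,n}(0,1,0)|=|c_{m,n}(1,0,1)|,\qquad \mu_{m,n}=\sum_{m^-<\ell\le m^+}s_{\ell,n}.$$

Let $p_1,p_2$ be the probabilities of a net flip on the two halves of $[m^-,m^+]$. Then $p_1+p_2\le\mu_{m,n}$, and

$$\beta_{m,n}^2=\frac{p_1p_2}{p_1p_2+(1-p_1)(1-p_2)}.$$

This is at most $\mu_{m,n}^2/2$ when $\mu_{m,n}\le1/2$, and at most $1$ otherwise. In both cases $\beta_{m,n}\le2\mu_{m,n}$. Each step $\ell$ lies in at most $h$ of the intervals $[m^-,m^+]$, so

$$\sum_{m,n}\beta_{m,n}\le2h\tau N.\tag{10}$$

*Sparsification.* Fix $0<\eta\le1$. Let $\xi_{m,n}$ be independent Bernoulli variables with means $\pi_{m,n}=\min\{1,\beta_{m,n}/\eta\}$. Form $c'_{m,n}$ by multiplying the entries $(0,1,0)$ and $(1,0,1)$ of $c_{m,n}$ by $\xi_{m,n}/\pi_{m,n}$.

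By independence and multilinearity, the new amplitude satisfies $\mathbb E_\xi\mathcal A'=\mathcal A$. We also have $\|c'_{m,n}\|^2\le1+\eta^2\xi_{m,n}$. The new system has size at most $2k$, where $k=\sum_{m,n}\xi_{m,n}$. Lemma A.2 applies to every outcome of $\xi$, and the arithmetic–geometric mean inequality gives

$$\begin{aligned}\ln|\mathcal A'|&\le\frac{\eta^2k}2+17h\sqrt{2kb(L+1)\Lambda}+3Lb\Lambda\\&\le\eta^2k+\frac{289h^2b(L+1)\Lambda}{\eta^2}+3Lb\Lambda.\end{aligned}$$

By (10),

$$\mathbb E_\xi e^{\eta^2k}\le\exp\Big(2\eta^2\sum_{m,n}\pi_{m,n}\Big)\le e^{4\eta h\tau N}.$$

Consequently,

$$\ln|\mathcal A|\le CN\Big(\eta\tau\Lambda+\frac{L\Lambda^3}{d\eta^2}\Big).$$

Choose $\eta=(L\Lambda^2/(\tau d))^{1/3}$, which is at most $1$ by assumption. Both terms in the bracket then equal $(\tau^2L\Lambda^5/d)^{1/3}$. Together with (9), this proves Theorem 4.2.

Corollary 4.3 follows by applying Lemma A.3 to $H$ and $-H$, with $\sigma=\bar\rho_\theta$ and $B=C\epsilon(\theta)N$. ∎

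## D Proof of Theorem 4.4

If the angles in the first $L$ layers vanish, then $W$ can prepare any pure product state. This gives the upper bound.

For the lower bound, choose a grid in $[0,2\pi]^{N(L+2)}$ that approximates every coordinate to within $N^{-4}$. Each partial derivative of $f$ has modulus at most $2N$, and $L\le N$. Rounding to the grid therefore changes $f$ by at most $1$. There are at most $e^{CNL\Lambda}$ pairs consisting of a grid point $\theta$ and a vector $\phi\in\Phi$.

For each pair,

$$\langle\phi|\psi_\theta\rangle=\sum_z(-1)^{q_L(z)}g(z),\qquad g(z)=\langle\phi|W|z\rangle\langle z|R_L|\psi_{L-1}\rangle,$$

and $g$ does not depend on $q_L$. Moreover $\|g\|^2=\langle\phi|\sigma_\theta|\phi\rangle$, where

$$\sigma_\theta=\sum_z|\langle z|R_L|\psi_{L-1}\rangle|^2\;W|z\rangle\langle z|W^\dagger$$

is a mixture of product states.

Apply Lemma A.1 with $t$ a large multiple of $NL\Lambda$. With probability at least $1-1/N$, all pairs satisfy

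$$|\langle\phi|\psi_\theta\rangle|^2\le e^B\langle\phi|\sigma_\theta|\phi\rangle,\qquad B=4\sqrt{bt}+4b\Lambda\le CN\sqrt{L\Lambda/d}.$$

This event does not depend on $H$. Lemma A.3 with $E=E_{\rm prod}(H)$ proves the bound on the grid, and the rounding error is absorbed into $C$. ∎

## E Proof of Theorem 4.5

We may assume that $N$ is large. Modulo Pauli operators and phases, Clifford unitaries form the simple group $\mathcal G=\mathrm{Sp}(2N,\mathbb F_2)$, of order at most $2^{2N^2+N}$. It acts on the labels $(x,z)$ of the operators $X^xZ^z$. It also acts transitively on the set $\mathcal X$ of stabilizer states modulo Pauli operators, and $|\mathcal X|\le2^{2N^2}$. The layer $W$ can supply any Pauli operator, so it suffices to reach every point of $\mathcal X$.

We use two known facts about each nontrivial irreducible character $\chi$ of $\mathcal G$.

- There is an absolute constant $c>0$ such that $|\chi(g)|\le\chi(1)^{1-c\log|g^{\mathcal G}|/\log|\mathcal G|}$ for all $g$, where $g^{\mathcal G}$ is the conjugacy class of $g$ [16, Theorem A].
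- We have $\chi(1)\ge2^N$ for $N\ge4$ [17].

*Clifford angles.* For a symmetric binary matrix $B$, define

$$u(B)=\begin{pmatrix}I&0\\B&I\end{pmatrix},\qquad \bar u(B)=\begin{pmatrix}I&B\\0&I\end{pmatrix},\qquad w=\begin{pmatrix}0&I\\I&0\end{pmatrix}=u(I)\bar u(I)u(I).$$

Identifying $A_\ell$ with its adjacency matrix, $C_\ell$ acts as $u(A_\ell)$. Restrict the angles in the first $L$ layers to $\{0,\pi/4\}$. Let the diagonal matrices $D_\ell$ and $E_\ell$ mark the nonzero angles and the $Y$ axes of layer $\ell$, respectively. Then $R_\ell$ acts as $u(E_\ell)\bar u(D_\ell)u(E_\ell)$.

With $E_{L+1}=0$, the first $L$ layers act as

$$u(B_L)\bar u(D_L)\cdots u(B_1)\bar u(D_1)\,u(E_1),\qquad B_\ell=A_\ell+E_\ell+E_{\ell+1}.$$

The $B_\ell$ are independent uniform symmetric matrices, and $u(E_1)$ fixes the class of $\psi_0$.

Let $n=\lfloor(L-1)/4\rfloor$. Set $D_1=0$, leave $D_5,D_9,\dots,D_{4n+1}$ free, and set all other $D_\ell=I$. The $j$-th free factor is preceded by a block $g_j$. The blocks are independent, and each has the law of

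$$g=u(B_4)\,w\,u(B_3)\,w\,u(B_2)\,w\,u(B_1)=\begin{pmatrix}B_3+(I+K)B_1&I+K\\ *&B_2+B_4(I+K)\end{pmatrix},\tag{11}$$

where $K=B_3B_2$. The factors after the last free one permute $\mathcal X$ and may be ignored.

*Blocks are often nearly uniform.* Call a block *good* if $K$ and $I+K$ are invertible and $K$ has a cyclic vector $v$.

Fix such a $K$. Its factorizations $K=B_3B_2$ into symmetric matrices correspond to the invertible symmetric solutions $B_2$ of $B_2K=K^TB_2$. Every solution is automatically symmetric, as observed in [18], because $(K^iv)^TB_2K^jv=v^TB_2K^{i+j}v$. Since $K$ is similar to $K^T$, the number of factorizations equals the order of the centralizer of $K$ in $\mathrm{GL}_N(\mathbb F_2)$. This centralizer consists of polynomials in $K$, so its order is at most $2^N$.

It follows that each conjugacy class of such $K$ contributes $|\mathrm{GL}_N(\mathbb F_2)|\ge2^{N^2-2}$ pairs $(B_2,B_3)$. The classes correspond to the $2^{N-2}$ monic polynomials of degree $N$ that vanish at neither $0$ nor $1$. There are $2^{N^2+N}$ pairs in total, so a block is good with probability at least $1/16$.

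By (11), the value of a good block determines $K$. Given also $(B_2,B_3)$, it determines $B_1$ and $B_4$. Hence, for every $g_0\in\mathcal G$,

$$\Pr[g=g_0\mid\text{good}]\le16\cdot2^N\cdot2^{-2N(N+1)}\le16/|\mathcal G|.\tag{12}$$

*A good block followed by a free layer contracts.* Let $\Pi$ be the average of $\bar u(D)$ over diagonal $D$. It is an orthogonal projection on $\mathbb C^{\mathcal X}$. For uniform $g\in\mathcal G$, the operator $\mathbb E_g\,g^{-1}\Pi g$ acts on an irreducible component with character $\chi$ as the scalar $\mathbb E_D\,\chi(\bar u(D))/\chi(1)$.

All but a fraction $2e^{-N/8}$ of the matrices $D$ have rank $k\in[N/4,3N/4]$. For these, the class of $\bar u(D)$ contains all $\bar u(MDM^T)$ with $M$ invertible. The column spaces of $MDM^T$ range over all $k$-dimensional subspaces. The class therefore has at least $2^{k(N-k)}\ge|\mathcal G|^{1/16}$ elements. By the two character bounds, the scalar is at most $e^{-cN}$ for every nontrivial $\chi$.

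By transitivity, a vector $v$ orthogonal to the constants has no trivial component. Using (12), we get

$$\mathbb E\big[\|\Pi g_jv\|^2\mid\text{good}\big]\le16e^{-cN}\|v\|^2.\tag{13}$$

*Conclusion.* Fix the blocks and choose the free matrices uniformly. Let $p_j$ be the distribution on $\mathcal X$ after the $j$-th free layer, and let $v_j=p_j-1/|\mathcal X|$. Then $v_j=\Pi g_jv_{j-1}$ and $\|v_0\|\le1$. No step increases the norm.

With probability $1-o(1)$, at least $n/32$ blocks are good. Conditional on which blocks are good, the blocks remain independent. On this event, (13) gives

$$\mathbb E\|v_n\|^2\le(16e^{-cN})^{n/32}\le2^{-5N^2}$$

for $L\ge CN$. By Markov's inequality, $\|v_n\|<2^{-2N^2}\le1/|\mathcal X|$ with probability $1-o(1)$. Then $p_n$ is positive everywhere, so every point of $\mathcal X$ is reached by some choice of angles. ∎
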